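# On the Identifiability of the Sparse Bayesian Dictionary Learning Model: A Sharp Threshold at $m^2/\sqrt{12}$ Atoms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian dictionary learning models each training signal in $\mathbb R^m$ as a noisy combination of $N$ atoms, with Gaussian coefficients whose variances change freely from one signal to the next. We determine, to first order in $m$, how many atoms can be learned in this model. The threshold is $N_*=m^2/\sqrt{12}$. For $m\le N\le(1-\epsilon)N_*$, almost every dictionary and almost every covariance matrix of the variances, the data determine the dictionary. It can then be estimated from $K$ signals at rate $K^{-1/2}$, at any noise level and without sparsity, incoherence or independence of the variances. For $N\ge(1+\epsilon)N_*$, almost every dictionary belongs to a continuum of dictionaries that generate exactly the same data distribution under suitable hyperpriors. In that regime, a locally uniform $K^{-1/2}$ rate is impossible at every hyperprior with full-dimensional support. The proof uses free probability to obtain an approximate rank theorem for products of quadratic forms, and algebraic arguments to make it exact.**

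***Index Terms*—Dictionary learning, sparse Bayesian learning, identifiability, phase transition, free probability.**

## I. Introduction

A learned dictionary can be interpreted as a feature of the data only if no other dictionary explains the data equally well. The usual guarantees of this kind assume that each signal uses few atoms, and that the dictionary satisfies a spark or incoherence condition [1]–[3].

Sparse Bayesian learning (SBL) [4], [5] replaces the sparsity constraint by a Gaussian prior with unknown variances. Joseph and Murthy [6] built a dictionary learning algorithm, DL-SBL, on this prior. Each training signal has its own variance vector, so no sparsity level has to be supplied. They studied the convergence of the algorithm and the minima of its cost. Their uniqueness result concerns noiseless data, and gives sufficient conditions only for 1-sparse signals. This leaves a question that precedes any choice of algorithm: *when does the DL-SBL model determine the dictionary?*

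Related models suggest different answers. With independent non-Gaussian coefficients, any number of pairwise non-collinear atoms is identifiable [7]. If the covariance matrices of the individual signals can be measured, one can use their span [8], which determines up to about $m^2/2$ generic atoms [9]. In DL-SBL, however, the variances may be dependent, and each covariance matrix is seen through a single sample. Dependent variances are treated in [10]–[12], and the closest identifiability theorem is that of Mesters and Zwiernik [12]. These works require an invertible dictionary. Results on Gaussian mixtures [13], [14] allow general covariance matrices, but need a bound on the number of mixture components, which DL-SBL does not have.

We show that the answer changes at

$$N_*\triangleq m^2/\sqrt{12}.$$

Our contributions are the following:

- *Recovery below the threshold:* A generic overcomplete dictionary is globally identifiable, and an estimator that needs neither the sparsity nor the noise level attains the parametric rate (Theorem 1).
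- *Impossibility above the threshold:* The rotational ambiguity of Gaussian factor analysis returns (Theorem 2). This converse concerns the whole data distribution, so it applies to every algorithm.
- *A maximal rank theorem:* For $N$ generic linear forms, the products $\ell_i^2\ell_j^2$ are linearly independent below $(1-\epsilon)N_*$ and span all quartics above $(1+\epsilon)N_*$ (Section III).

**Notation:** Vectors and matrices are in boldface, and $\mathbf A_i$ is column $i$ of $\mathbf A$. As in [6], $\mathbb O$ is the set of real $m\times N$ matrices with unit norm columns. We write $\mathcal S_d$ for the complex forms of degree $d$ in $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$. A product of spaces of forms means the span of the products of their elements. A property is *generic* if it holds outside the zero set of a nonzero polynomial. We often use two standard facts: a polynomial matrix attains its largest rank generically, and a Zariski dense constructible set contains all generic points.

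## II. The Model and a Cumulant Based Estimator

The training signals are

$$\mathbf y_k=\mathbf A\mathbf x_k+\mathbf w_k,\qquad \mathbf x_k\mid\boldsymbol\gamma_k\sim\mathcal N(\mathbf 0,\mathsf{Diag}\{\boldsymbol\gamma_k\}),\qquad k=1,\dots,K,\tag{1}$$

where $\mathbf A\in\mathbb O$ and the noise $\mathbf w_k\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of everything else. Following the usual treatment of per-sample parameters [15], we draw the $\boldsymbol\gamma_k$ independently from an unknown *hyperprior* $\pi$ on $\mathbb R_+^N$. We assume that $\pi$ has finite second moments, with mean $\bar{\boldsymbol\gamma}$ and covariance $\mathbf Q$. The entries of $\boldsymbol\gamma_k$ may be dependent, sparse or dense.

Let $\rho(\mathbf A,\mathbf B)$ be the minimum of $\|\mathbf A-\mathbf B\mathbf P\|_F$ over signed permutation matrices $\mathbf P$.

**Definition 1** (Identifiability). *The dictionary is identifiable at $(\mathbf A,\pi,\sigma)$ if every triple $(\mathbf B,\pi',\sigma')$ with $\mathbf B\in\mathbb O$ that gives the same law of $\mathbf y_k$ satisfies $\rho(\mathbf A,\mathbf B)=0$.*

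Competitors with fewer atoms are included, since a variance may vanish identically.

We identify $\mathbf A$ with the tuple $\ell$ of linear forms $\ell_i(\boldsymbol\xi)=\mathbf A_i^{\mathsf T}\boldsymbol\xi$, and define

$$F(\ell,\mathbf Q)\triangleq\sum_{i,j}\mathbf Q_{ij}\ell_i^2\ell_j^2,\qquad \mathcal W(\ell)\triangleq\operatorname{span}\{\ell_i^2\ell_j^2:i\le j\}.$$

Given $\boldsymbol\gamma$, the variable $\boldsymbol\xi^{\mathsf T}\mathbf y$ is Gaussian with variance $\sigma^2\|\boldsymbol\xi\|^2+\sum_i\gamma_i\ell_i^2$. Therefore

$$\tfrac13\mathbb E(\boldsymbol\xi^{\mathsf T}\mathbf y)^4-\big(\mathbb E(\boldsymbol\xi^{\mathsf T}\mathbf y)^2\big)^2=F(\ell,\mathbf Q).\tag{2}$$

Let $\hat f$ be the left side of (2) with sample averages in place of expectations. Fix a norm on $\mathcal S_4$. Our estimator is any measurable $\hat{\mathbf A}\in\mathbb O$ such that

$$\operatorname{dist}(\hat f,\mathcal W(\hat{\mathbf A}))\le\inf_{\mathbf B\in\mathbb O}\operatorname{dist}(\hat f,\mathcal W(\mathbf B))+1/K.\tag{3}$$

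*Remark:* The matrix $\mathbf Q$ has about $N^2/2$ free entries and $\dim\mathcal S_4\approx m^4/24$. These agree at $N=N_*$. This count proves neither half of the result. The products could satisfy hidden relations, a distant dictionary could fit (2), or higher moments could identify the dictionary when (2) does not.

## III. Analysis of the Cumulant Map

Throughout, $\epsilon\in(0,1)$ is fixed and $m$ is sufficiently large. We begin with a rank estimate that allows a small error. A *star* is either a single quadric $\ell^2$ or a list of seven quadrics $\ell^2,\ell\mu_1,\dots,\ell\mu_6$, where $\ell,\mu_s\in\mathcal S_1$. The larger stars arise when an atom is differentiated.

**Proposition 1** (Approximate rank). *Let $\eta>0$ and $m\ge m_0(\epsilon,\eta)$.*

*(i) If a list of generic stars contains at most $(1-\epsilon)N_*$ quadrics, the linear relations among their pairwise products form a space of dimension at most $\eta m^4$.*

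*(ii) If $N\ge(1+\epsilon)N_*$ and $\ell$ is generic, then $\mathcal W(\ell)$ has codimension at most $\eta m^4$ in $\mathcal S_4$.*

*Proof.* See Appendix A. □

The next two subsections remove the error.

### A. Below the Threshold

A *cluster* $c$ consists of five or six atoms, one of which may carry six additional forms $\mu_s$, called *directions*. Let $\mathcal U_c$ be the span of the quadrics in the corresponding stars. Let $\mathcal E_c$ be the span of the atoms and directions, and put $\mathcal V_c=\mathcal E_c^3\mathcal S_1$.

**Proposition 2** (Independence). *For generic clusters with at most $(1-\epsilon)N_*$ linear forms in total, the map*

$$\bigoplus_{c<c'}(\mathcal U_c\otimes\mathcal U_{c'})\ \oplus\ \bigoplus_c\mathcal V_c\longrightarrow\mathcal S_4\tag{4}$$

*given by multiplication and addition is injective.*

*Proof.* See Appendix B. □

Now let $\mathbf Q$ be any complex symmetric matrix. The image of the differential of $F$ is

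$$\mathcal T(\ell,\mathbf Q)=\mathcal W(\ell)+\sum_i\ell_iz_i\mathcal S_1,\qquad z_i\triangleq\sum_j\mathbf Q_{ij}\ell_j^2.$$

Since $\ell_i^2z_i\in\mathcal W(\ell)$, its dimension is at most $D\triangleq\binom{N+1}2+N(m-1)$.

**Definition 2** (Regular pair). *The pair $(\ell,\mathbf Q)$ is regular if*

*(R1) $\dim\mathcal T=D$;*

*(R2) every $\lambda\in\mathcal S_1$ with $\lambda^4\in\mathcal T$ is a multiple of some $\ell_i$;*

*(R3) for each $i$, every $\lambda\in\mathcal S_1$ with $\ell_i^3\lambda\in\mathcal T$ is a multiple of $\ell_i$.*

**Proposition 3** (Regularity). *If $m\le N\le(1-\epsilon)N_*$, regularity is generic, and the regular pairs form an open set.*

*Proof.* See Appendix C. □

### B. Above the Threshold

**Proposition 4** (Spanning). *If $N\ge(1+\epsilon)N_*$, then $\mathcal W(\ell)=\mathcal S_4$ for generic $\ell$.*

*Proof.* See Appendix D. □

## IV. Identifiability of the Dictionary

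Below, "almost every" refers to surface measure on $\mathbb O$ and Lebesgue measure on symmetric matrices.

**Theorem 1** (Recovery). *Let $m\ge m_0(\epsilon)$ and $m\le N\le(1-\epsilon)N_*$. For almost every $(\mathbf A,\mathbf Q)$, the following hold for every hyperprior $\pi$ with covariance $\mathbf Q$ and every $\sigma\ge0$.*

*(i) The dictionary is identifiable at $(\mathbf A,\pi,\sigma)$.*

*(ii) If $\pi$ has finite fourth moments, the estimator (3) satisfies $\rho(\hat{\mathbf A},\mathbf A)=O_P(K^{-1/2})$. More generally, $\rho(\hat{\mathbf A},\mathbf A^{(K)})=O_P(K^{-1/2})$ for data from any sequence $(\mathbf A^{(K)},\pi^{(K)},\sigma)$ with bounded fourth moments of $\pi^{(K)}$ and $(\mathbf A^{(K)},\mathbf Q^{(K)})\to(\mathbf A,\mathbf Q)$.*

*Proof.* See Appendix E. □

We call $\pi$ *elliptical* if it is the law of $\bar{\boldsymbol\gamma}+\mathbf Q^{1/2}\boldsymbol\zeta$ and has compact support in the open orthant, where $\mathbf Q\succ0$ and $\boldsymbol\zeta$ is rotationally invariant with identity covariance. An example is the uniform law on an ellipsoid. Every $\mathbf Q\succ0$ occurs in this way, by taking $\bar{\boldsymbol\gamma}$ large. Put $\bar{\boldsymbol\Gamma}=\mathsf{Diag}\{\bar{\boldsymbol\gamma}\}$.

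**Theorem 2** (Impossibility). *Let $m\ge m_0(\epsilon)$ and $N\ge(1+\epsilon)N_*$. For almost every $\mathbf A\in\mathbb O$, the following hold.*

*(i) Let $\pi$ be elliptical and $\sigma\ge0$. Every real matrix $\mathbf B$ sufficiently close to $\mathbf A$ with $\mathbf B\bar{\boldsymbol\Gamma}\mathbf B^{\mathsf T}=\mathbf A\bar{\boldsymbol\Gamma}\mathbf A^{\mathsf T}$ gives, after column normalization and with a suitable hyperprior, exactly the same law of $\mathbf y_k$. In particular, the dictionary is not identifiable.*

*(ii) Let $\sigma>0$, and let $\pi$ be any hyperprior whose support has nonempty interior. There are $\mathbf A^{(K)}\to\mathbf A$ and $\pi^{(K)}$ such that $\sqrt K\rho(\mathbf A^{(K)},\mathbf A)\to\infty$, while the total variation distance between the laws of $K$ samples from $(\mathbf A^{(K)},\pi^{(K)},\sigma)$ and $(\mathbf A,\pi,\sigma)$ tends to zero. Here $\pi^{(K)}$ is obtained by reweighting $\pi$ and rescaling its coordinates by factors that tend uniformly to one.*

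*Proof.* See Appendix F. □

Call a pair $(\mathbf A,\mathbf Q)$ with $\mathbf Q\succ0$ identifiable if Definition 1 holds for all hyperpriors with covariance $\mathbf Q$. The two theorems immediately give the following.

**Corollary 1** (Sharp threshold). *For large $m$, almost every pair is identifiable if $m\le N\le(1-\epsilon)m^2/\sqrt{12}$, and almost no pair is identifiable if $N\ge(1+\epsilon)m^2/\sqrt{12}$.*

We add some comments on the scope of these results:

- The proof of Theorem 1 uses only that the fourth cumulant lies in $\mathcal W(\ell)$. It therefore also covers coefficient laws invariant under sign changes of the coordinates, with generic fourth cumulants, and Gaussian noise of unknown covariance. This gives an overcomplete counterpart of the theorem on reflectionally invariant tensors in [12].
- Suppose two signals $\mathbf y,\mathbf y'$ share each $\boldsymbol\gamma$, and $\mathbf Q\succ0$. The cross-covariance of $\mathbf y\mathbf y^{\mathsf T}$ and $\mathbf y'\mathbf y'^{\mathsf T}$ then has range $\operatorname{span}\{\mathbf A_i\mathbf A_i^{\mathsf T}\}$, which determines up to $\binom m2$ generic atoms [9]. Having only one signal per variance vector lowers this number by a factor of $\sqrt3$.
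- The null set in Theorem 1 cannot be removed, since two atoms with proportional variances can be rotated into each other. The theorem makes no claim about a prescribed structured covariance, such as a diagonal one.
- Theorem 2 uses hyperpriors with full-dimensional support. It does not conflict with uniqueness under exact sparsity [1], [2].

## V. Conclusions

We showed that the hierarchical model behind DL-SBL generically determines up to $(1+o(1))m^2/\sqrt{12}$ atoms. Below this number the fourth cumulant suffices. Above it, even the full distribution can fail to determine the dictionary. The results are statistical: we do not show that (3) is computable in polynomial time, or that the minimizer of the DL-SBL cost is consistent. The proof also gives no explicit $m_0(\epsilon)$, and it does not locate the exact threshold for finite $m$.

## Appendix A
## Proof of Proposition 1

### A. Toolbox

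We use two facts from free probability. Families of variables are free if and only if their mixed free cumulants vanish [16, Lecture 11]. For probability measures $\nu_1,\nu_2$ on $[0,\infty)$, the free convolution satisfies [17, Theorem 7.4]

$$(\nu_1\boxplus\nu_2)(\{0\})=\max\{\nu_1(\{0\})+\nu_2(\{0\})-1,\,0\}.\tag{5}$$

Let $V_1,\dots,V_4$ be copies of $\mathbb C^b$. For each ordered pair $I\ne J$, let $(e_p^{IJ})_{p\le b}$ be a basis of $V_I$. For a symmetric set $\Omega\subset\{1,\dots,b\}^2$, define

$$Y_{IJ}=\operatorname{span}\{e_p^{IJ}\otimes e_q^{JI}:(p,q)\in\Omega\}\subset V_I\otimes V_J.$$

**Lemma 1.** *For every $\delta>0$, there are $b\ge1/\delta$ and $\Omega$ with $\big||\Omega|/b^2-1/\sqrt3\big|\le\delta$ such that, for generic bases,*

$$Y_{12}\otimes Y_{34}+Y_{13}\otimes Y_{24}+Y_{14}\otimes Y_{23}\tag{6}$$

*has codimension at most $\delta b^4$ in $V_1\otimes V_2\otimes V_3\otimes V_4$.*

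*Proof.* It suffices to find one choice of bases. We use Speicher's device of random commutation signs [18].

*Construction.* Let $b=8^k$ and $V_I=(\mathbb C^2)^{\otimes3k}$. For each $I$, enumerate the $3k$ labels $(J,t)$ with $J\ne I$ and $1\le t\le k$. For labels $a<a'$, set $s_{aa'}=0$ if they have the same $J$. Otherwise let $s_{aa'}$ be a uniform bit, with all bits independent, also across $I$. With the Pauli matrices $X$ and $Z$, define

$$g^I_a=Z^{s_{1a}}\otimes\cdots\otimes Z^{s_{a-1,a}}\otimes X\otimes\mathbf I\otimes\cdots\otimes\mathbf I.$$

These are symmetric involutions, and $g^I_ag^I_{a'}=(-1)^{s_{aa'}}g^I_{a'}g^I_a$. A product in which some label occurs an odd number of times has trace zero.

For fixed $I,J$, the $k$ matrices $g^I_{J,t}$ commute. By the trace property, their $2^k$ joint eigenspaces have equal dimension. Fix a map $p\mapsto\mathbf u_p\in\{\pm1\}^k$ with equal fibers, and let $e_p^{IJ}$ be an orthonormal joint eigenbasis with eigenvalues $\mathbf u_p$.

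For an edge $E=\{I,J\}$ of the complete graph on four vertices, define operators on the fourfold tensor product by

$$G_{E,t}=g^I_{J,t}\,g^J_{I,t},\qquad H_E=k^{-1/2}\sum_{t=1}^kG_{E,t}.$$

Choose $\theta$ with $\Pr\{\mathcal N(0,1)>\theta\}=1/\sqrt3$, and let $\chi$ be the indicator of $(\theta,\infty)$. Put $\Omega=\{(p,q):\mathbf u_p^{\mathsf T}\mathbf u_q>\theta\sqrt k\}$. Its density tends to $1/\sqrt3$ as $k\to\infty$. The orthogonal projections onto the three spaces in (6) are

$$P_1=\chi(H_{12})\chi(H_{34}),\quad P_2=\chi(H_{13})\chi(H_{24}),\quad P_3=\chi(H_{14})\chi(H_{23}).$$

*Moments.* Let $\varphi$ be the expected normalized trace. Operators $G_{E,t}$ whose edges lie in the same perfect matching commute. Edges from different matchings share exactly one vertex, so the corresponding operators commute up to independent uniform signs.

Expand $\varphi(H_{E_1}\cdots H_{E_n})$. A term vanishes unless every label $(E,t)$ occurs an even number of times. Terms in which a label occurs at least four times contribute $O(1/k)$ in total. Each remaining term defines a pairing of $\{1,\dots,n\}$, and its trace is the product of the commutation signs over the crossings. Hence the moment converges to the number of *admissible* pairings: those that join equal edges and have no crossing between different matchings.

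The connected components of the crossing graph of a pairing form a noncrossing partition. By the moment-cumulant formula, the limiting free cumulants therefore count connected admissible pairings. They vanish unless all edges belong to one matching. Within a matching, the moments are given by Wick's formula. Thus the limit consists of three free copies of a pair of independent standard Gaussian variables.

*Conclusion.* For each finite $r$, polynomials approximate $\chi$ in $L^r$ of the Gaussian measure. The spectral law of $H_E$ is a normalized binomial law, so the approximation error under it converges to the Gaussian error. By the noncommutative Hölder inequality, the joint moments of $P_1,P_2,P_3$ converge to those of three free projections of trace $1/3$.

By (5), the sum of two such projections has mass $1/3$ at zero, and the sum of three has none. Weak convergence of the expected spectral measures gives

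$$b^{-4}\,\mathbb E\dim\ker(P_1+P_2+P_3)\to0.$$

This kernel is the orthogonal complement of (6). For large $k$, some choice of the bits proves the lemma. □

### B. Proof of Proposition 1

*Proof.* Take $\delta$ small in terms of $\epsilon$ and $\eta$, and fix $b,\Omega$ from Lemma 1. Form $n=\lfloor m/b\rfloor$ disjoint groups of $b$ variables, with spans $V_1,\dots,V_n$. Choose generic bases $e^{IJ}$, so that the lemma applies to every four groups. The list

$$\mathcal M=\{e_p^{IJ}e_q^{JI}:I<J,\ (p,q)\in\Omega\}$$

has $\binom n2|\Omega|=N_*+O(\delta m^2)$ members. Here and below the implied constants are absolute, for large $m$.

Let $\Pi$ project $\mathcal S_4$ onto the monomials whose variables lie in four distinct groups. By Lemma 1, the projected pairwise products from $\mathcal M$ span a space of dimension at least

$$(1-\delta)\tbinom n4b^4\ge m^4/24-O(\delta m^4).$$

There are $m^4/24+O(\delta m^4)$ products. Their projections therefore satisfy only $O(\delta m^4)$ independent relations, and the same bound holds for any sublist.

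Adding an element of $\sum_IV_I^2$ to a quadric does not change its projected products. Modulo this space, $\ell=e_p^{IJ}+e_q^{JI}$ satisfies

$$\ell^2\equiv2e_p^{IJ}e_q^{JI},\qquad \ell\,e_{q'}^{JI}\equiv e_p^{IJ}e_{q'}^{JI}.$$

Thus a square realizes any member of $\mathcal M$, and a large star realizes any seven members with a common $(I,J,p)$.

There are at most $\delta m^2$ such triples, so all but $6\delta m^2$ members can be packed into large stars. In case (i), we can therefore realize the given stars by disjoint parts of $\mathcal M$, placing the large stars first. In case (ii), $N\ge|\mathcal M|$, so we can realize all of $\mathcal M$ by squares. Removing $\Pi$ and passing to generic forms can only increase the rank. □

## Appendix B
## Proof of Proposition 2

*Proof.* **Step 1: The sum of the $\mathcal V_c$ is direct.** We use the stationarity argument of Blomenhofer and Casarotti [19], which builds on Ådlandsvik [20]. By enlarging the $\mathcal E_c$, it suffices to consider generic 12-dimensional spaces $\mathcal E_0,\mathcal E_1,\dots$. Put $\mathcal V_j=\mathcal E_j^3\mathcal S_1$, of dimension $v\le364m$, and

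$$a_n=\dim\big(\mathcal V_0\cap(\mathcal V_1+\dots+\mathcal V_n)\big).$$

This sequence is nondecreasing and bounded by $v$. We must show that $a_{m^2}=0$. Otherwise $a_n=a_{n+1}>0$ for some $n\le m^2+v$.

Let $\mathcal Z=\mathcal V_0\cap(\mathcal V_1+\dots+\mathcal V_n)$. Equality of dimensions shows that adding $\mathcal V_{n+1}$ to the sum and then deleting $\mathcal V_1$ leaves this intersection unchanged. Repeating the exchange gives

$$0\ne\mathcal Z\subset\mathcal Y\triangleq\mathcal V_{n+1}+\dots+\mathcal V_{2n}.$$

The configuration remains generic when a generic $g\in\mathrm{GL}_m$ is applied to its last $n$ spaces. Hence $\mathcal Z\subset g\mathcal Y$ for generic $g$, and by continuity for all $g$. Since $\mathcal S_4$ is an irreducible $\mathrm{GL}_m$-module, $\mathcal Y=\mathcal S_4$. This contradicts $\dim\mathcal Y\le nv=O(m^3)$.

**Step 2: One relation produces too many relations.** Let $\mathcal R$ be the kernel of

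$$\bigoplus_{c<c'}\mathcal U_c\otimes\mathcal U_{c'}\longrightarrow\mathcal S_4\Big/\sum_c\mathcal V_c.$$

By Step 1, it suffices to show that $\mathcal R=0$ generically. Suppose not. There are finitely many pairs of clusters, so for one pair, say $(1,2)$, generically some element of $\mathcal R$ has a nonzero component in $\mathcal U_1\otimes\mathcal U_2$.

Replace each of clusters 1 and 2 by $t=\lfloor\epsilon N_*/48\rfloor$ generic clusters of the same type. The new system has at most $(1-\epsilon/2)N_*$ forms. Any copy of cluster 1 and any copy of cluster 2, together with the unchanged clusters, form a generic instance of the original system. They give an element of the new $\mathcal R$ that is nonzero on this pair of copies and zero on every other pair of copies. Thus $\dim\mathcal R\ge t^2$.

On the other hand, Proposition 1(i) gives

$$\dim\mathcal R\le\eta m^4+\dim\sum_c\mathcal V_c\le\eta m^4+O(m^3).$$

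This is a contradiction when $\eta$ is a small enough multiple of $\epsilon^2$. □

## Appendix C
## Proof of Proposition 3

Partition the atoms into clusters of five or six, without directions. For generic $\ell$, a fourth power in the image of (4) has a unique expression

$$\lambda^4=\sum_{\{i,j\}}\beta_{ij}\ell_i^2\ell_j^2+\sum_cv_c,\qquad v_c\in\mathcal V_c,\tag{7}$$

where $i,j$ lie in different clusters. We say that $c$ is *involved* if $v_c\ne0$ or some $\beta_{ij}$ with $i\in c$ is nonzero.

**Lemma 2.** *For generic $\ell$, every identity (7) involves at most $m/6$ clusters.*

*Proof.* Put $n=\lfloor m/6\rfloor+1$. Apply Proposition 2 with $\epsilon/2$. For generic $\ell$ and any $n$ atoms in distinct clusters, it allows us to attach six generic directions to each of these atoms while keeping (4) injective. We restrict to such $\ell$.

Let $\mathfrak I_c$ be the ideal generated by the atoms of $c$. Let $\nu_c\in\{3,4,5\}$ be the largest $\nu\le5$ with $v_c\in\mathfrak I_c^\nu$, so that $\nu_c=5$ means $v_c=0$. The *pattern* of (7) consists of these integers and the set of nonzero $\beta_{ij}$.

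Suppose the lemma fails. Then, for one pattern involving at least $n$ clusters, the constructible set of solutions $(\ell,\lambda)$ projects onto a Zariski dense set of $\ell$. By generic smoothness, there is a holomorphic solution $\lambda(\ell)$ with this pattern on some open set. The components $\beta_{ij}$ and $v_c$ are holomorphic there.

If $v_c\ne0$, write locally $v_c=\sum_{|\alpha|=\nu_c}\ell^\alpha g_\alpha$, where $\ell^\alpha$ ranges over monomials in the atoms of $c$. The forms $g_\alpha\in\mathcal S_{4-\nu_c}$ can be chosen holomorphic in $\ell$, since this linear system has constant rank. For $i\in c$, put

$$w_i=\sum_j\beta_{ij}\ell_j^2,\qquad h_i=\sum_\alpha\frac{\partial\ell^\alpha}{\partial\ell_i}\,g_\alpha,$$

with $h_i=0$ if $v_c=0$. If $v_c\ne0$, Euler's identity $\sum_{i\in c}\ell_ih_i=\nu_cv_c$ shows that some $h_i\notin\mathfrak I_c^{\nu_c}$. So, at a fixed point $\ell$, we can select in each of $n$ involved clusters an atom $i$ with

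$$w_i\ne0\quad\text{or}\quad h_i\notin\mathfrak I_c^{\nu_c}.\tag{8}$$

Differentiating (7) as $\ell_i$ moves in a direction $\mu$ gives

$$\mu(2\ell_iw_i+h_i)\in\lambda^3\mathcal S_1+\mathcal T',\qquad\mathcal T'\triangleq\sum_{c<c'}\mathcal U_c\mathcal U_{c'}+\sum_c(\mathfrak I_c^{\nu_c}\cap\mathcal S_4).$$

Now attach six directions to each selected atom. As $6n>m\ge\dim\lambda^3\mathcal S_1$, there are $\mu_i$ in the spans of the respective directions, not all zero, such that

$$\sum_i(2\ell_i\mu_iw_i+\mu_ih_i)\in\mathcal T'.$$

Compare components in the direct sum (4) for the enlarged clusters. The space $\mathcal T'$ has no component along the products $(\ell_i\mu)\otimes\ell_j^2$, where $\mu$ is an attached direction. Hence $\mu_i\ne0$ forces $w_i=0$. The term $\mu_ih_i$ lies in the enlarged $\mathcal V_c$, so it must belong to $\mathfrak I_c^{\nu_c}$. A nonzero $\mu_i$ is outside $\mathfrak I_c$, and orders of vanishing along a linear space add under multiplication. Thus $\mu_i\ne0$ also forces $h_i\in\mathfrak I_c^{\nu_c}$. This contradicts (8). □

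*Proof of Proposition 3.* **One regular pair.** Take $\ell$ generic. Let $\mathbf Q$ be block diagonal along the clusters, with all entries and all $2\times2$ minors of each block nonzero. Hilbert matrices are such blocks. Then any nontrivial combination of two distinct rows of $\mathbf Q$ has at least four nonzero entries. By Proposition 2,

$$\mathcal T=\bigoplus_{c<c'}\mathcal U_c\mathcal U_{c'}\oplus\bigoplus_c\mathcal T_c,\qquad\mathcal T_c=\mathcal U_c^2+\sum_{i\in c}\ell_iz_i\mathcal S_1\subset\mathcal V_c.$$

Consider any collection of at most $m/6$ clusters. Its atoms are linearly independent, so we can extend them to coordinates $x_1,\dots,x_m$. The corresponding part of $\mathcal T$ is spanned by

$$x_i^2x_j^2\quad(i\le j\text{ atoms}),\qquad x_ix_jz_i\quad(i\text{ an atom},\ j\ne i).\tag{9}$$

Sort monomials by the set of variables that have odd exponent. The forms (9) are then seen to be linearly independent, and every element of their span has two properties:

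(a) it contains no monomial in four distinct variables;

(b) its part that is odd exactly in $x_i,x_j$ is zero or has at least four monomials.

Applying the independence to each cluster gives (R1). If $\ell_i^3\lambda\in\mathcal T$ with $i\in c$, then $\ell_i^3\lambda\in\mathcal T\cap\mathcal V_c=\mathcal T_c$, and (b) gives (R3).

If $0\ne\lambda^4\in\mathcal T$, Lemma 2 places it in a span of the form (9). By (a), $\lambda$ has at most three nonzero coordinates. If it has two or three, one of the parts in (b) has two or three monomials, which is impossible. So $\lambda$ is a multiple of one coordinate, and by (9) that coordinate is an atom. This proves (R2).

**Openness.** Conditions (R1) and (R3) are maximal rank conditions, so they persist near a regular pair, where $\mathcal T$ varies continuously. Suppose (R2) fails along a sequence converging to a regular pair, with witnesses $\lambda_n$. Along a subsequence, their directions converge to some $\ell_i$. After rescaling, write

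$$\lambda_n=\ell_{i,n}+t_n\mu_n,\qquad 0\ne t_n\to0,$$

with unit $\mu_n$ orthogonal to $\ell_{i,n}$. A subsequence of $(\lambda_n^4-\ell_{i,n}^4)/t_n$ converges to $4\ell_i^3\mu\in\mathcal T$, with unit $\mu$ orthogonal to $\ell_i$. This contradicts (R3).

The regular pairs thus form a nonempty open set. This set is constructible, so regularity is generic. □

## Appendix D
## Proof of Proposition 4

We use the following case of Green's hyperplane restriction theorem [21]. If a space of quartics has codimension at most $\binom{k+3}4$, its restriction to a generic hyperplane has codimension at most $\binom{k+2}4$.

*Proof.* Let $\mathcal U$ be spanned by $N_1=\lceil(1+\epsilon/2)N_*\rceil$ generic squares. We first show that

$$\mathcal U\mathcal S_1=\mathcal S_3.\tag{10}$$

Split the variables into two halves. The quadrics in either half alone are spanned by $m^2/4+O(m)$ squares in total, which is less than $N_1$ because $1/4<1/\sqrt{12}$. Every cubic monomial has two factors from the same half. So (10) holds for one choice of squares, and hence generically.

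By Proposition 1(ii), $\mathcal U^2$ has codimension at most $\eta m^4\le\binom{k+3}4$, where $k=\lceil(24\eta)^{1/4}m\rceil$. Applying Green's theorem $k$ times gives linear forms $\lambda_1,\dots,\lambda_k$ with

$$\mathcal U^2+\sum_a\lambda_a\mathcal S_3=\mathcal S_4.$$

Adjoin the $2km$ atoms $\lambda_a\pm\xi_j$. The span of their squares contains each $\lambda_a\mathcal S_1$. By (10), the new space $\mathcal W$ contains $\lambda_a\mathcal S_1\mathcal U=\lambda_a\mathcal S_3$, and so equals $\mathcal S_4$. For small $\eta$, we have used $N_1+2km\le N$ atoms. Therefore the generic rank with $N$ atoms is full. □

## Appendix E
## Proof of Theorem 1

The passage from tangent spaces to global uniqueness follows the idea of the criterion of Chiantini and Ottaviani for tensor decompositions [22].

*Proof.* Let $\mathcal X\subset\mathcal S_4$ be the Zariski closure of the image of $F$. It is irreducible, and has dimension $D$ by Proposition 3. Let $\mathcal G$ be the set of regular pairs such that all $\mathbf Q_{ii}\ne0$ and $f=F(\ell,\mathbf Q)$ is a smooth point of $\mathcal X$.

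The set $\mathcal G$ is open and contains all generic pairs, hence almost all real pairs. It is invariant under the rescaling $(\ell_i,\mathbf Q_{ij})\mapsto(t_i\ell_i,t_i^{-2}t_j^{-2}\mathbf Q_{ij})$. By Fubini's theorem, it contains almost every pair with $\mathbf A\in\mathbb O$.

**Part (i).** Let $(\ell,\mathbf Q)\in\mathcal G$. By (R1), the tangent space of $\mathcal X$ at $f$ is $\mathcal T$. Suppose that $f\in\mathcal W(\ell')$ for an arbitrary $N$-tuple $\ell'$. Then $\mathcal W(\ell')$ is a linear space that lies in $\mathcal X$ and passes through $f$, so

$$\mathcal W(\ell')\subset\mathcal T.$$

In particular each $(\ell_j')^4$ lies in $\mathcal T$, and by (R2) each $\ell'_j$ is a multiple of an atom of $\ell$. By (R1), the products $\ell_i^2\ell_j^2$ are independent. Since all $\mathbf Q_{ii}\ne0$, every atom of $\ell$ must occur in $\ell'$. Hence $\ell'$ is a rescaled permutation of $\ell$.

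By (2), any competitor $\mathbf B$ with the same data law has $f\in\mathcal W(\mathbf B)$. This proves (i).

**Part (ii).** Restrict $F$ to the $D$-dimensional affine space of complex pairs $(\mathbf A',\mathbf Q')$ with $\mathbf A_i^{\mathsf T}\mathbf A_i'=1$ for all $i$. By (R1), its differential at $(\mathbf A,\mathbf Q)$ is an isomorphism onto $\mathcal T$. The inverse function theorem gives a Lipschitz inverse on a neighborhood of $f$ in $\mathcal X$, with values in $\mathcal G$.

Put $f_K=F(\mathbf A^{(K)},\mathbf Q^{(K)})$, which tends to $f$. The uniqueness in part (i) applies at every point of this neighborhood. Consequently, there is a constant $C$ such that, for large $K$,

$$\rho(\mathbf B,\mathbf A^{(K)})\le C\|f'-f_K\|\tag{11}$$

whenever $\mathbf B\in\mathbb O$ and $f'\in\mathcal W(\mathbf B)$ is close enough to $f$.

The eighth moments of $\mathbf y_k$ are bounded, so Chebyshev's inequality gives $\|\hat f-f_K\|=O_P(K^{-1/2})$. By (3), some $f'\in\mathcal W(\hat{\mathbf A})$ satisfies $\|f'-f_K\|\le2\|\hat f-f_K\|+1/K$. Now (11) proves (ii). □

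## Appendix F
## Proof of Theorem 2

*Proof.* By Proposition 4, almost every $\mathbf A$ has pairwise non-collinear columns and satisfies $\mathcal W(\mathbf A)=\mathcal S_4$. Fix such an $\mathbf A$. The equality also holds over $\mathbb R$, and in this appendix all forms are real. Columns need not be normalized, since their lengths can be absorbed into $\boldsymbol\gamma$.

In both parts, $\bar{\boldsymbol\gamma}$ has positive entries. Let $\mathbf R_t$ rotate the first two coordinates of $\mathbb R^N$ by the angle $t$, and put

$$\mathbf A(t)=\mathbf A\bar{\boldsymbol\Gamma}^{1/2}\mathbf R_t\bar{\boldsymbol\Gamma}^{-1/2}.\tag{12}$$

Then $\mathbf A(t)\bar{\boldsymbol\Gamma}\mathbf A(t)^{\mathsf T}$ is constant. The first column initially moves along $\mathbf A_2$, so the normalized dictionary has $\rho$-distance at least $c|t|$ from $\mathbf A$, for some $c>0$ and all small $t$.

**Part (i).** The linear map $\mathbf Q'\mapsto F(\mathbf B,\mathbf Q')$ is onto at $\mathbf B=\mathbf A$, so it has a right inverse that is continuous in $\mathbf B$ nearby. Hence there are $\mathbf Q_{\mathbf B}$, tending to $\mathbf Q$ as $\mathbf B\to\mathbf A$, with $F(\mathbf B,\mathbf Q_{\mathbf B})=F(\mathbf A,\mathbf Q)$. For $\mathbf B$ close to $\mathbf A$, we have $\mathbf Q_{\mathbf B}\succ0$, and the law $\pi'$ of $\bar{\boldsymbol\gamma}+\mathbf Q_{\mathbf B}^{1/2}\boldsymbol\zeta$ is supported in the orthant.

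For each $\boldsymbol\xi$, rotational invariance of $\boldsymbol\zeta$ gives

$$\sum_i\gamma_i\ell_i(\boldsymbol\xi)^2\ \overset{d}{=}\ \boldsymbol\xi^{\mathsf T}\mathbf A\bar{\boldsymbol\Gamma}\mathbf A^{\mathsf T}\boldsymbol\xi+\sqrt{F(\mathbf A,\mathbf Q)(\boldsymbol\xi)}\;\zeta_1.$$

The right side is unchanged on passing to $(\mathbf B,\pi')$. So is the characteristic function

$$\mathbb E\,e^{\mathrm i\boldsymbol\xi^{\mathsf T}\mathbf y}=e^{-\sigma^2\|\boldsymbol\xi\|^2/2}\,\mathbb E\exp\Big(-\tfrac12\sum_i\gamma_i\ell_i(\boldsymbol\xi)^2\Big).$$

The two laws therefore agree, and (12) supplies a continuum of distinct dictionaries.

**Part (ii).** For bounded $h$ with $\int h\,d\pi=0$, let $p_t$ be the density of $\mathbf y$ under $\mathbf A(t)$ and the hyperprior $(1+th)\pi$. The joint density of $(\boldsymbol\gamma,\mathbf y)$ is smooth in $t$. Its Fisher information is finite and continuous near zero, because the conditional information given $\boldsymbol\gamma$ is $O(1+\|\boldsymbol\gamma\|^2/\sigma^4)$. Such a family is differentiable in quadratic mean, and so is its marginal, whose score is the conditional expectation of the joint score [23, Lemmas 7.6 and 25.34]. Thus

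$$\|\sqrt{p_t}-\sqrt{p_0}\|_2=\tfrac12|t|\,\big\|s+\mathbb E[h\mid\mathbf y]\big\|_{L^2(p_0)}+o(t),\tag{13}$$

where $s$ is the score when $h=0$.

We claim that $s$ lies in the $L^2(p_0)$ closure of the functions $\mathbb E[h\mid\mathbf y]$. Let $\psi$ be the component of $s$ orthogonal to them. It is even in $\mathbf y$ and has mean zero. Orthogonality gives $\mathbb E[\psi\mid\boldsymbol\gamma]=0$ for $\pi$-almost every $\boldsymbol\gamma$.

Choose an interior point $\boldsymbol\gamma_0$ of the support with $\mathbb E[\psi^2\mid\boldsymbol\gamma_0]<\infty$, and let $\phi$ be the Gaussian density of $\mathbf y$ given $\boldsymbol\gamma_0$. The likelihood ratio of a nearby Gaussian is analytic in its covariance, with values in $L^2(\phi)$. By the heat equation, for small $\boldsymbol\delta\in\mathbb R^N$,

$$\mathbb E[\psi\mid\boldsymbol\gamma_0+\boldsymbol\delta]=\sum_{d\ge0}\frac1{2^dd!}\,\Lambda\Big(\big(\textstyle\sum_i\delta_i\ell_i^2\big)^d\Big),\qquad\Lambda(g)\triangleq\int\psi\;g(\partial)\phi.$$

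This continuous function vanishes on a dense subset of a neighborhood of zero, and hence on the whole neighborhood. By polarization, $\Lambda$ vanishes on $\mathcal U^d$ for all $d$, where $\mathcal U=\operatorname{span}\{\ell_i^2\}$.

We have $\mathcal U^2=\mathcal S_4$. If $\mathcal U^d=\mathcal S_{2d}$, then

$$\mathcal U^{d+1}=\mathcal U\mathcal S_{2d}\supset\mathcal U^2\mathcal S_{2d-2}=\mathcal S_{2d+2}.$$

So $\Lambda$ vanishes on $\mathcal S_{2d}$ for every $d\ge2$. The functions $g(\partial)\phi/\phi$ with $g\in\mathcal S_n$ are the Hermite polynomials of degree $n$ for $\phi$. Since $\psi$ is even, it must be a constant plus a quadratic form. The covariance of $\mathbf y$ is constant along (12) when $h=0$, so

$$\|\psi\|^2=\mathbb E[\psi s]=\frac d{dt}\mathbb E_t\psi\Big|_{t=0}=0.$$

This proves the claim.

Given $M$, we can now choose $h$ so that the norm on the right of (13) is at most $M^{-2}$. The total variation distance between the $K$-fold products is at most $\sqrt K\|\sqrt{p_t}-\sqrt{p_0}\|_2$. At $t=M/\sqrt K$ and for large $K$, this is at most $1/M$, while the dictionaries are at distance at least $cM/\sqrt K$. Let $M$ grow slowly enough with $K$ that these bounds hold and that $t$ and $\|th\|_\infty$ tend to zero. Normalizing the columns completes the proof. □
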